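# ON THE COST OF IDENTIFYING ACTIVE CONSTRAINTS BY DETERMINISTIC BLACK-BOX METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many equality constrained problems must be solved in order to find the active constraints of a convex program with $m$ inequalities. A method may evaluate all derivatives of the constraints at any point, and it may obtain the exact global solutions of the equality constrained problem for any working set. Enumeration succeeds with $2^{m+1}$ such calls. We prove that, for large $m$, every deterministic method needs more than $m^{(\log_2 m)/50}$ calls in the worst case, even to decide the status of one constraint of its own choice. The hard programs are Euclidean projection problems in $m+1$ variables with smooth, nonlinear, concave constraints. They satisfy strict complementarity, and the linear independence constraint qualification holds at every point. No bound is imposed on second derivatives or on how nearly active an inactive constraint may be.

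**Key words.** Constrained optimization, convex programming, identification of active constraints, active set methods, oracle complexity.

**AMS subject classifications.** 90C25, 90C30, 90C60, 65K05.

## 1. Introduction

This paper is about the work needed to find the active constraints of the convex program

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\ge 0. \tag{$\mathcal P$}$$

Here $f:\mathbb R^n\to\mathbb R$ is strongly convex, the components of $g:\mathbb R^n\to\mathbb R^m$ are concave, and all functions are smooth. Let $\bar x$ be the solution and let $I_0:=\{i\mid g_i(\bar x)=0\}$. Once $I_0$ is known, $\bar x$ is obtained by solving

$$\min\ f(x)\quad\text{s.t.}\quad g_i(x)=0\quad(i\in J) \tag{$\mathcal P_J$}$$

for the working set $J=I_0$.

Facchinei, Fischer and Kanzow [8] showed that, under weak assumptions, a simple rule recovers $I_0$ from any primal-dual pair close enough to a Karush-Kuhn-Tucker (KKT) point. Locally, then, inequality constraints are no harder than equality constraints. They asked how large the region of correct identification is. We study the corresponding global question. Suppose that the problems $(\mathcal P_J)$ can be solved exactly. Can $I_0$ be found with a number of such solves and of derivative evaluations that is polynomial in $m$ and $n$?

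A small identification region does not by itself rule this out. Exact solves reach arbitrarily small scales in one step, and enumerating the working sets gives a bound that depends on $m$ alone. We show that for deterministic methods the answer is nevertheless negative: $m^{\Omega(\log m)}$ calls are necessary. The result has the following features.

- (i) It covers every deterministic rule for choosing working sets and evaluation points. Computation between calls is free.
- (ii) The subproblem solver accepts every working set and returns all global solutions.
- (iii) The method may also solve any inequality constrained relaxation that omits at least $\sqrt m$ constraints.
- (iv) The objective is a known quadratic function with identity Hessian, $n=m+1$, and a Slater point is given.
- (v) Strict complementarity holds at $\bar x$, and the linear independence constraint qualification (LICQ) holds at every point.
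- (vi) After the stated number of calls, almost every subset of the constraints can still be the active set.

The constraints are nonlinear and are available only as a black box. Their second derivatives may be very large, and the values of the inactive constraints at $\bar x$ may be very small. We prove nothing about linear constraints or randomized methods.

Local identification results can be found in [3, 8, 13]. Bounds on the time to identification, such as those in [6, 12], involve numerical properties of the instance. Bounds that do not depend on the objective are known under structural assumptions on linear constraints [4, 17, 18]. In particular, Végh [18] solves separable convex network flow problems in strongly polynomial time, given suitable oracles, one of which solves equality constrained problems.

Earlier lower bounds concern other settings.

- Dadush, Végh and Zambelli [5] observe that a separation oracle alone gives no bound in terms of the dimension for finding exact solutions.
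- Disser and Mosis [7] and Bach et al. [2] prove lower bounds for the active set method under all pivot rules. They treat one algorithmic scheme, and their programs are nonconvex.
- Gärtner [10] proves an exponential deterministic bound for abstract optimization problems with an improvement oracle.
- Closest to our question are the bounds for unique sink orientations, which abstract the signs that a subproblem solver returns. Schurr and Szabó [15] proved an almost quadratic bound, and a superpolynomial bound, valid also for randomized methods, was recently obtained in [9]. Bounds for abstract orientations need not carry over to concrete problems [19], and we know of no realization of these hard orientations by convex programs.

To our knowledge, Theorem 2.3 is the first superpolynomial bound for convex programs that holds for all deterministic methods with an exact solver for $(\mathcal P_J)$.

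The proof uses a resisting oracle in the sense of Nemirovsky and Yudin [11]. Lemma 3.1 borrows the ball-growing argument familiar from sparse partitions [1], and its role resembles that of the closure operation of Razborov [14]. Sard's theorem is used as in [16].

The plan of the paper is the following. Section 2 describes the model and states the result. Section 3 constructs the hard programs, Section 4 completes the proof, and Section 5 lists what remains open.

We use the following notation. We set $I:=\{1,\dots,m\}$, and $\mathbf 1_V\in\mathbb R^m$ is the indicator vector of $V\subseteq I$. The symbol $\|\cdot\|$ denotes the *maximum norm*. Distances, balls and Lipschitz constants refer to this norm, and balls are closed. We write $\alpha_+:=\max\{0,\alpha\}$ and $\log:=\log_2$. From now on $n=m+1$, points of $\mathbb R^n$ are written as $(y,h)\in\mathbb R^m\times\mathbb R$, and $e:=(0,1)$.

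## 2. The Cost of Identification

All our programs have the objective function

$$f(y,h):=\tfrac12\|y-\mathbf 1_I\|_2^2+\tfrac12(h+1)^2. \tag{2.1}$$

**DEFINITION 2.1.** The class $\mathcal C_m$ consists of the programs $(\mathcal P)$ with objective (2.1) such that

- (a) each $g_i$ is concave, of class $C^\infty$, and Lipschitz continuous with constant 4;
- (b) $g(e/2)>0$ and $\|\bar x\|\le1$;
- (c) at every $x\in\mathbb R^n$, the gradients of the constraints that vanish at $x$ are linearly independent;
- (d) the system $g(x)=0$ has a solution;
- (e) the multipliers of the constraints active at $\bar x$ are positive.

By (c) and (d), every problem $(\mathcal P_J)$ has a global solution, and each of its solutions has unique multipliers.

**DEFINITION 2.2.** A *call* is one of the following requests.

- (C1) For $x\in\mathbb R^n$, obtain $g(x)$ and the derivatives of $g$ of all orders at $x$.
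- (C2) For $J\subseteq I$, obtain the set of all global solutions of $(\mathcal P_J)$.
- (C3) For disjoint $J,J'\subseteq I$ with $|J\cup J'|\le m-\sqrt m$, obtain the set of all global minimizers of $f$ subject to $g_i=0$ $(i\in J)$ and $g_i\ge0$ $(i\in J')$.

A *deterministic method* chooses each call, and finally its output, as an arbitrary function of $m$ and of the earlier answers.

The multipliers at a solution of a subproblem cost one further call of type (C1). Linear or quadratic programs built from derivatives that have already been evaluated cost nothing.

**THEOREM 2.3.** *Let $m$ be sufficiently large and let $q:=\lfloor m^{(\log m)/50}\rfloor$. For every deterministic method that makes at most $q$ calls, there is a family $\mathcal B$ of subsets of $I$ with*

$$|\mathcal B|\ge\bigl(1-2^{-\sqrt m/3}\bigr)2^m,$$

*and for each $B\in\mathcal B$ a program in $\mathcal C_m$ with $I_0=B$, such that the method receives the same answers on all these programs.*

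The theorem is proved in Section 4. Let $N(m)$ be the least number of calls with which a deterministic method can find $I_0$ for every program in $\mathcal C_m$.

**COROLLARY 2.4.** *For all sufficiently large $m$,*

$$m^{(\log m)/50}<N(m)\le 2^{m+1}.$$

*The lower bound remains valid if the method only has to name one index $i$ and state correctly whether $i\in I_0$.*

*Proof.* A statement "$i\in I_0$" or "$i\notin I_0$" is true for exactly half of the subsets of $I$. Since $|\mathcal B|>2^{m-1}$, it is false for one of the programs in Theorem 2.3.

For the upper bound, solve each $(\mathcal P_J)$ and test the KKT conditions of $(\mathcal P)$ at one of its solutions. By convexity, only $\bar x$ passes this test, and $\bar x$ is the unique solution of $(\mathcal P_{I_0})$. □

**REMARK 1.** Every program in $\mathcal C_m$ satisfies LICQ and the second order sufficient condition at $\bar x$. The rule of [8] therefore identifies $I_0$ near the KKT point, at the price of one call of type (C1). Hence no deterministic method can guarantee to enter the identification region of this rule within $q-1$ calls.

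## 3. Defining the Hard Programs

The construction has one round for each call. After round $t$, the constraints are fixed outside a small ball that will contain the solution. We must arrange that the answer to call $t$ does not depend on what is later placed in this ball.

For an evaluation, we move the ball away from the given point. For a working set that omits many constraints, we create a feasible point of the subproblem that is better than every point of the ball. For a working set that omits few constraints, we make sure that its equations will never have a solution in the ball. The last two measures interfere with each other, because concavity makes each newly created point affect all later rounds. Subsection 3.1 controls this interference.

Throughout, $m$ is sufficiently large and $q$ is as in Theorem 2.3.

### 3.1. The Index Sets

Set

$$r:=\lceil\sqrt m\,\rceil,\qquad p:=2\lfloor m^{1/5}\rfloor,\qquad K:=\lfloor m^{1/4}\rfloor,\qquad L:=\lfloor\tfrac14\log_7m\rfloor .$$

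Since $16\log7<50$, we have for large $m$

$$q<K^L,\qquad q<2^{p/2},\qquad 7^Lp\le r/2,\qquad r+2\cdot7^LKp\le m/6. \tag{3.1}$$

The first lemma trims a sequence of sets, without looking ahead, so that the trimmed sets nearly contained in any given small set cover only a small part of $I$.

**LEMMA 3.1.** *Let $R_1,\dots,R_q$ be subsets of $I$ with $r$ elements each. There are sets $V_t\subseteq R_t$ with $|V_t|\ge r/2$, where $V_t$ depends only on $R_1,\dots,R_t$, such that*

$$U_t(Z):=Z\cup\bigcup\{V_s\mid s\le t,\ |V_s\setminus Z|\le p\}$$

*has at most $m/6$ elements for every $t$ and every $Z\subseteq I$ with $|Z|\le r$.*

*Proof.* Put $d_l:=7^lp$ and

$$N_t(l):=\{s\le t\mid |R_s\setminus R_t|\le d_l\}.$$

The *level* of $t$ is the least $l\ge0$ with $|N_t(l+1)|<K^{l+1}$. By (3.1), it is at most $L-1$. If $t$ has level $l$, then $|N_t(l)|\ge K^l$. This follows from minimality if $l>0$, and from $t\in N_t(0)$ if $l=0$.

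For $t$ of level $l$, let $V_t$ consist of the elements of $R_t$ that belong to $R_s$ for at least half of the indices $s\in N_t(l)$. Each of these sets $R_s$ misses at most $d_l$ elements of $R_t$. Hence $|R_t\setminus V_t|\le2d_l\le r/2$.

Now fix $Z$ and $l$. Let $A$ be the set of indices $t$ of level $l$ with $|V_t\setminus Z|\le p$. Assume that $A\neq\emptyset$ and put $t^*:=\max A$. For $t\in A$ we have

$$|Z\setminus R_t|\le|R_t\setminus Z|\le2d_l+p\le3d_l .$$

Consequently $N_t(l)$ is contained in

$$A':=\{s\le t^*\mid |R_s\setminus Z|\le4d_l\}.$$

For $s\in A'$ we have $|R_s\setminus R_{t^*}|\le4d_l+3d_l=d_{l+1}$. Thus $A'\subseteq N_{t^*}(l+1)$, and $|A'|<K^{l+1}$.

Every element of $\bigcup_{t\in A}V_t\setminus Z$ lies in $R_s\setminus Z$ for at least $K^l/2$ indices $s\in A'$. By double counting, the number of such elements is at most

$$\frac{4d_lK^{l+1}}{K^l/2}=8Kd_l .$$

Summing over $l<L$ gives $|U_t(Z)|\le r+2\cdot7^LKp\le m/6$. □

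Each hard program will be determined by a finite amount of combinatorial data.

**DEFINITION 3.2.** A *record* consists of *rounds* $(R_t,Z_t,\theta_t,P_t)$, $t=1,\dots,q$, and two further sets $B,P_{q+1}\subseteq I$. Here $R_t,Z_t,P_t\subseteq I$, $|R_t|=r$, $|Z_t|<r$ and $\theta_t\in\{0,1\}$. With $V_t$ as constructed in Lemma 3.1 and $U_{q+1}:=U_q$, we require that

- (R1) for $1\le t\le q+1$, we have $|P_t|\le p/2$ and $P_t\not\subseteq U_t(Z_s)$ for all $s\le\min\{t,q\}$;
- (R2) $m/3\le|B|\le2m/3$, and $B$ meets each of $V_1,\dots,V_q$;
- (R3) $P_{q+1}\cap B=\emptyset$.

We also put $R_t=V_t=P_t=\emptyset$ for $t\le0$, and $R_{q+1}=V_{q+1}=\emptyset$.

**LEMMA 3.3.** *Given $R_s$ and $Z_s$ for $s\le\min\{t,q\}$, every set $W\subseteq I$ with $|W|\ge m/3$ contains a set $P_t$ satisfying (R1). Given all $q$ rounds, at least $(1-2^{-\sqrt m/3})2^m$ sets $B$ satisfy (R2), and each of them occurs in a record with these rounds.*

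*Proof.* Draw $p/2$ elements of $W$ independently and uniformly. By Lemma 3.1, they all lie in a given set $U_t(Z_s)$ with probability at most $2^{-p/2}$. Since $q<2^{p/2}$, some outcome satisfies (R1).

By Hoeffding's inequality and $|V_t|\ge r/2$, a uniformly random $B\subseteq I$ violates (R2) with probability at most

$$2\exp(-m/18)+q2^{-r/2}\le2^{-\sqrt m/3}.$$

If $B$ satisfies (R2), the first assertion with $W=I\setminus B$ provides $P_{q+1}$. □

In particular, every initial sequence of rounds satisfying (R1) extends to a record. For the rest of this section we fix a record.

### 3.2. The Slices

The constraints will be assembled from positively homogeneous functions. We first define these on the slice $h=1$. We need the constants

$$T:=2q+2,\qquad \mu:=\frac1{6m^2},\qquad \varepsilon_t:=\mu(8m)^{t-q-1},$$

$$\eta:=\varepsilon_{-3},\qquad \sigma:=\frac{\eta}{7T+4},\qquad \kappa:=\frac\sigma4 .$$

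They depend only on $m$, and $\kappa<\sigma<\eta<m^{-6}$.

For $0\le t\le q+1$, let $\delta_t(\xi)$ be the distance of $\xi\in\mathbb R^m$ from the polytope

$$D_t:=\operatorname{conv}\{0,\mathbf 1_{V_1},\dots,\mathbf 1_{V_t}\}.$$

Put $E_t:=P_{t-1}\cup P_t\cup R_{t-1}\cup R_t$ and

$$\rho_{t,i}:=\begin{cases}\varepsilon_t&\text{if } i\in P_t,\\ \varepsilon_{t-1}&\text{if } i\in P_{t-1}\setminus P_t,\\ \varepsilon_{t-2}&\text{otherwise.}\end{cases}$$

Then $8m\eta\le\rho_{t,i}\le\mu$, and $\rho_{t,i}$ is nondecreasing in $t$.

For $1\le t\le q$ and $i\notin R_t$, define the affine function

$$\psi_{t,i}(\xi):=\frac1{2m}\Bigl(\sum_{j\notin V_t}\xi_j+\sum_{j\in V_t}(1-\xi_j)\Bigr)+\frac{\xi_i}2 .$$

It has Lipschitz constant 1, and

$$\psi_{t,i}(\zeta)\ge\frac1{2m}\|\zeta-\mathbf 1_{V_t}\|\qquad\forall\zeta\in[0,1]^m. \tag{3.2}$$

Finally, for $0\le\tau\le T$, $t:=\lceil\tau/2\rceil$ and $i\in I$, let

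$$\gamma^\tau_i(\xi):=7\sigma\tau+\min\Bigl\{\rho_{t,i}-\xi_i,\ \ 3\sigma(\mathbf 1_{E_t})_i-\delta_{\lfloor\tau/2\rfloor}(\xi),\ \ \psi_{t,i}(\xi)-3\sigma\Bigr\}. \tag{3.3}$$

*The third entry is present only if $\tau=2t$, $1\le t\le q$ and $i\notin R_t$.*

**LEMMA 3.4.** *Each $\gamma_i^\tau$ is concave with Lipschitz constant 1, and*

$$\gamma_i^\tau(0)\ge0,\qquad\gamma_i^\tau(\xi)\le2-\|\xi\|,\qquad\gamma^{\tau}_i\ge\gamma^{\tau-1}_i+\sigma\quad(\tau\ge1).$$

*Proof.* Every entry in (3.3) is concave, has Lipschitz constant 1, and is nonnegative at $0$. The upper bound follows from $\delta_t(\xi)\ge\|\xi\|-1$.

For the last inequality, write $\delta:=\delta_{\lfloor\tau/2\rfloor}$. The first entry does not decrease when we pass from $\tau-1$ to $\tau$. By (3.2) and Lipschitz continuity, $\psi_{t,i}\ge-\delta$, so the second and third entries for $\tau$ are at least $-\delta-3\sigma$. The polytopes $D_t$ increase with $t$, so the second entry for $\tau-1$ is at most $3\sigma-\delta$. The minimum therefore drops by at most $6\sigma$, while the constant in front grows by $7\sigma$. □

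The next lemma is the central step. It shows that the constraints outside $Z_s$ cannot all be close to zero in any transition from round $s$ onward.

**LEMMA 3.5.** *Let $1\le s\le q$, $2s\le\tau\le T$, $\beta\ge0$ and $\xi\in\mathbb R^m$. Put $S:=I\setminus Z_s$ and*

$$v_i:=\min\{\gamma_i^{\tau-1}(\xi)+\beta,\ \gamma_i^\tau(\xi)\}.$$

*If $v_j>-\sigma$ for all $j\in S$, then $v_i\ge\sigma$ for some $i\in S$. If $\tau=T$, this index can be chosen outside $B$.*

*Proof.* Let $t:=\lfloor\tau/2\rfloor\ge s$ and $t':=\lceil\tau/2\rceil$. In (3.3), the function $\gamma^{\tau-1}$ uses $\rho_t$ and $E_t$, while $\gamma^\tau$ uses $\rho_{t'}$, $E_{t'}$ and $\delta_t$. Each $v_i$ is the minimum of two first entries, two second entries and at most one third entry, which comes from $\gamma^{2t}_i$. In this proof, entries include their nonnegative additive constants $7\sigma(\tau-1)+\beta$ or $7\sigma\tau$.

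From $\gamma_j^\tau(\xi)>-\sigma$ we obtain

$$\delta_t(\xi)<\eta,\qquad\xi_j<\rho_{t',j}+\eta\quad(j\in S). \tag{3.4}$$

Choose $\zeta\in D_t$ with $\|\xi-\zeta\|<\eta$.

We first consider the second entries. Since $4r+2p<m$, there is an index $j\in S\setminus(E_t\cup E_{t'})$, and its second entries exceed $-\sigma$. As $P_t\cup R_t\subseteq E_t\cap E_{t'}$, it follows that

$$\text{both second entries of }v_i\text{ exceed }2\sigma\text{ for all }i\in P_t\cup R_t. \tag{3.5}$$

Next, let $X:=P_t\cup P_{t'}$, so that $|X|\le p$. For $j\in S\setminus X$ we have $\rho_{t',j}\le\varepsilon_{t-1}$, and (3.4) gives $\zeta_j\le3\varepsilon_{t-1}$.

By (R1), there is an index $i\in P_t\setminus U_t(Z_s)$, and this index belongs to $S$. Each of the sets $V_1,\dots,V_t$ that contains $i$ has more than $p$ elements outside $Z_s$, and therefore meets $S\setminus X$. The inequality $\zeta_i\le\sum_{j\in S\setminus X}\zeta_j$ thus holds at all vertices of $D_t$, and hence on $D_t$. We conclude that

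$$\xi_i\le3m\varepsilon_{t-1}+\eta\le\varepsilon_t/2 .$$

Since $\rho_{t',i}\ge\rho_{t,i}=\varepsilon_t$, both first entries of $v_i$ are at least $\sigma$. Together with (3.5), this gives $v_i\ge\sigma$, unless $v_i$ has a third entry smaller than $\sigma$. If $\tau=T$, there is no third entry, and $i\notin B$ by (R3).

Suppose then that $v_i$ has a third entry smaller than $\sigma$. In this case $t\le q$ and $\psi_{t,i}(\xi)<4\sigma\le\eta$. Hence $\psi_{t,i}(\zeta)<2\eta$, and (3.2) yields

$$\|\xi-\mathbf 1_{V_t}\|<5m\eta .$$

Since $|R_t|>|Z_s|$, there is an index $k\in R_t\cap S$. By (3.4), $\xi_k<\mu+\eta<1-5m\eta$. Thus $k\notin V_t$, and so $\xi_k<5m\eta$. Both first entries of $v_k$ are then at least $3m\eta\ge\sigma$. Its second entries are covered by (3.5), and it has no third entry because $k\in R_t$. Hence $v_k\ge\sigma$. □

### 3.3. The Constraint Functions

We now extend the slices to $\mathbb R^n$. For $\gamma=\gamma^\tau_i$ and $\|z\|_1\le1$, put $\gamma^*(z):=\sup_\xi\{\gamma(\xi)-z^\top\xi\}$. Lemma 3.4 gives $0\le\gamma^*(z)\le2$. The function

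$$\bar\gamma(y,h):=\inf_{\|z\|_1\le1}\bigl\{z^\top y+\min\{\gamma^*(z)h,\,2h\}\bigr\}$$

is concave and has Lipschitz constant 3. All supergradients of $\gamma$ satisfy $\|z\|_1\le1$, so $\bar\gamma(y,h)=h\gamma(y/h)$ for $h>0$. For $h\le0$ we have $\bar\gamma(y,h)=2h-\|y\|$.

For $w=(y,h)$ define

$$\Gamma_i^\tau(w):=\bar\gamma_i^\tau(w)-\sigma(T+1-\tau)(\|y\|-4h)_+ .$$

This function is concave, vanishes at $0$, and has Lipschitz constant 4. Lemma 3.4 gives

$$\Gamma_i^\tau(w)-\Gamma_i^{\tau-1}(w)\ge\sigma\bigl(h_++(\|y\|-4h)_+\bigr)\ge\kappa\|w\|. \tag{3.6}$$

We place these functions at rapidly decreasing scales $c_\tau:=\kappa^{3\tau+3}$. Define centers on the $h$-axis by $a_0:=0$ and

$$a_\tau:=\begin{cases}a_{\tau-1}+10\,\theta_t\,(c_\tau/\kappa)\,e&\text{if }\tau=2t,\ 1\le t\le q,\\ a_{\tau-1}&\text{otherwise.}\end{cases}$$

Let $\Omega_\tau$ and $\Omega'_\tau$ be the balls with center $a_\tau$ and radii $2c_\tau/\kappa$ and $4c_\tau/\kappa$, respectively. Then

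$$\|a_\tau-a_{\tau-1}\|\le10\kappa^2c_{\tau-1},\qquad\Omega_\tau\subseteq\Omega_\tau'\subseteq\Omega_{\tau-1}. \tag{3.7}$$

Put

$$H_i^\tau(x):=\Gamma_i^\tau(x-a_\tau)+c_\tau .$$

The solution will lie near the point $\hat x=(0,\hat h):=a_T+\kappa c_{T-1}e$, which belongs to $\Omega_{T-1}$. For $i\in B$ define the linear function

$$\ell_i(y,h):=\frac13\Bigl(\frac1{|B|}\sum_{j\in B}y_j-y_i\Bigr)+\mu\Bigl(h-\frac1{1+\hat h}\sum_{j\in I}y_j\Bigr).$$

It has Lipschitz constant at most 1.

**LEMMA 3.6.** *For $i\in B$ and all $w$, we have $\ell_i(w)\ge\Gamma_i^T(w)+\kappa\|w\|$.*

*Proof.* By the second inequality in (3.6), it suffices to show that $\ell_i(w)\ge\bar\gamma_i^T(w)+\sigma h_+$. For $h\le0$ this follows from $\ell_i(w)\ge\mu h-\|y\|\ge2h-\|y\|$.

For $h>0$ we may assume by homogeneity that $w=(\xi,1)$. Write $\ell_i(\xi,1)=\chi(\xi)-\xi_i/3$. The affine function $\chi$ has Lipschitz constant at most $2/3$, and $\chi(0)=\mu$. By (R2),

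$$\chi(\mathbf 1_{V_t})\ge\frac1{3m}+\mu-\mu m\ge\mu\qquad(1\le t\le q).$$

Hence $\chi\ge\mu-\frac23\delta_{q+1}$. Since $\rho_{q+1,i}\le\mu$, we obtain

$$\begin{aligned}\ell_i(\xi,1)&\ge\tfrac13(\rho_{q+1,i}-\xi_i)-\tfrac23\delta_{q+1}(\xi)+\tfrac23\mu\\&\ge\min\{\rho_{q+1,i}-\xi_i,\,-\delta_{q+1}(\xi)\}+\eta\ \ge\ \gamma_i^T(\xi)+\sigma.\qquad\square\end{aligned}$$

Up to smoothing, our constraints are the following functions of $x=(y,h)$:

$$G_i(x):=\min\bigl\{1-h+y_i,\ H_i^0(x),\dots,H_i^T(x),\ \ell_i(x-\hat x)\bigr\}, \tag{3.8}$$

where the last entry is present only for $i\in B$. They are concave with Lipschitz constant 4. The next lemma shows where each entry matters.

**LEMMA 3.7.**

*(a) If $\tau<T$ and $x\notin\Omega_\tau$, then $G_i(x)=\min\{1-h+y_i,\,H_i^0(x),\dots,H_i^\tau(x)\}$.*

*(b) If $\tau\ge1$ and $\|x-a_\tau\|\le c_{\tau-1}/10$, in particular if $x\in\Omega_\tau$, then*

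$$H_i^\tau(x)\le H_i^{\tau-1}(x)\le\dots\le H_i^0(x)\le1-h+y_i .$$

*Proof.* (a) Let $\tau<k\le T$. Then $x\notin\Omega_{k-1}$, and (3.6) and (3.7) give

$$H_i^k(x)\ge\Gamma_i^{k-1}(x-a_{k-1})+2c_{k-1}-40\kappa^2c_{k-1}\ge H_i^{k-1}(x).$$

Moreover, $a_T=a_{T-1}$ and $x\notin\Omega_{T-1}$. For $i\in B$, Lemma 3.6 therefore gives

$$\ell_i(x-\hat x)=\ell_i(x-a_T)-\mu\kappa c_{T-1}\ge\Gamma_i^T(x-a_T)+(2-\mu\kappa)c_{T-1}\ge H_i^T(x).$$

(b) By Lipschitz continuity and (3.7),

$$H_i^\tau(x)\le(0.4+\kappa^3)c_{\tau-1}\le(0.6-40\kappa^2)c_{\tau-1}\le H_i^{\tau-1}(x).$$

If $\tau\ge2$, then $x$ also satisfies the hypothesis for $\tau-1$, so the argument can be repeated. Finally, $x\in\Omega_0$, and therefore $H_i^0(x)\le9\kappa^2\le1-h+y_i$. □

**LEMMA 3.8.** *For $1\le s\le q$ and every $x\in\Omega_{2s-1}$, there is an index $i\notin Z_s$ with $|G_i(x)|\ge c_T$.*

*Proof.* Let $S:=I\setminus Z_s$. If $x\in\Omega_T$, take $i\in S\cap B$, which is possible by (R2). Then

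$$G_i(x)\le\ell_i(x-\hat x)\le(2\kappa^2-\mu\kappa)c_{T-1}\le-c_T.$$

Otherwise $x\in\Omega_{\tau-1}\setminus\Omega_\tau$ for some $\tau$ with $2s\le\tau\le T$. Write $w=(y,h):=x-a_\tau$, so that $\kappa\|w\|>2c_\tau$. Put

$$F_i:=\min\{H_i^{\tau-1}(x),H_i^\tau(x)\},\qquad M_i:=\min\{\Gamma_i^{\tau-1}(w)+c_{\tau-1},\ \Gamma_i^\tau(w)\}.$$

We have $G_i(x)\le F_i$. By Lemma 3.7, equality holds unless $\tau=T$ and $i\in B$.

We claim that

$$|F_i-M_i|\le\kappa\|w\|/2. \tag{3.9}$$

If $\|w\|\le c_{\tau-1}/10$, both minima are attained by their second entries, and they differ by $c_\tau$. Otherwise, by (3.7), they differ by at most $40\kappa^2c_{\tau-1}\le400\kappa^2\|w\|$. This proves (3.9).

Next, at least one of the following statements holds:

- $M_j\le-\kappa\|w\|$ for some $j\in S$;
- $M_i\ge\kappa\|w\|$ for some $i\in S$, where $i\notin B$ if $\tau=T$.

Indeed, if $\|y\|>4h$, then $M_j\le2h-\|y\|\le-\|w\|/2$ for all $j$. If $\|y\|\le4h$, then $h\ge\|w\|/4>0$, and $M_i=hv_i$ with $v_i$ as in Lemma 3.5 for $\xi=y/h$ and $\beta=c_{\tau-1}/h$. Since $\sigma h\ge\kappa\|w\|$, that lemma gives the alternative.

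In either case, (3.9) yields an index $i\in S$ with $|G_i(x)|\ge\kappa\|w\|/2\ge c_T$. □

It remains to smooth the constraints. Let $\nu:=\kappa c_T$. Fix an even, nonnegative $C^\infty$ function $\phi$ with integral 1, supported in the ball of radius $\nu$ about $0$. For a vector $u\in\mathbb R^m$ with $\|u\|\le\nu$, set

$$g_i:=G_i*\phi+u_i. \tag{3.10}$$

Each $g_i$ is concave and $C^\infty$, has Lipschitz constant 4, and satisfies $|g_i-G_i|\le5\nu$. If $G_i$ is affine on the ball of radius $\nu$ about $x$, then $g_i(x)=G_i(x)+u_i$.

**THEOREM 3.9.** *There is a vector $u$, the same for all records, such that for every record the program with constraints (3.10) belongs to $\mathcal C_m$, has active set $I_0=B$, and has the following properties for $1\le t\le q$.*

*(a) The restriction of $g$ to the complement of $\Omega'_{2t}$ is determined by the first $t$ rounds.*

*(b) The system $g_i(x)=0$ $(i\notin Z_t)$ has no solution in $\Omega'_{2t}$.*

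*(c) The system $g_i(x)=0$ $(i\notin R_t)$ has a solution $x^t$ with $f(x^t)<f(x)$ for all $x\in\Omega'_{2t}$.*

*Proof.* We show that, for a fixed record, everything except LICQ holds for all sufficiently small $u$. This suffices. There are only finitely many records and finitely many sets $J\subseteq I$. By Sard's theorem, we can therefore choose an arbitrarily small $u$ such that $-(u_i)_{i\in J}$ is a regular value of $(G_i*\phi)_{i\in J}$ for all of them. This is condition (c) of Definition 2.1.

*Properties (a) and (b).* The functions $H_i^0,\dots,H_i^{2t}$ and the center $a_{2t}$ depend only on the first $t$ rounds. Thus (a) follows from Lemma 3.7(a) and $\nu<2c_{2t}/\kappa$. Property (b) follows from Lemma 3.8, because $\Omega'_{2t}\subseteq\Omega_{2t-1}$ and $5\nu<c_T$.

*Property (c).* Let $\tau:=2t$, $b:=\kappa c_{\tau-1}$ and $\omega:=7\sigma\tau-3\sigma+\kappa^2$. Then $c_\tau=\kappa^2b$ and $0<\omega<\eta$. Define

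$$\xi^*_j:=\begin{cases}1+\omega&\text{if }j\in V_t,\\-\omega&\text{if }j\notin V_t,\end{cases}\qquad\quad x^*:=a_\tau+b\,(\xi^*,1).$$

Let $i\notin R_t$. We have $\delta_t(\xi^*)=\omega$, $\psi_{t,i}(\xi^*)=-\omega$ and $\rho_{t,i}-\xi_i^*>0$. At $\xi^*$, the third entry in (3.3) is therefore smaller than the other two by at least $3\sigma$. Hence $\gamma_i^\tau(\xi^*)=-\kappa^2$ and $H_i^\tau(x^*)=0$.

Consider a point $x$ with $\|x-x^*\|\le c_\tau$, and write $w=(y,h):=x-a_\tau$. Both parts of Lemma 3.7 apply, so $G_i(x)=H_i^\tau(x)$. Moreover, $\|y\|\le4h$ and $\|y/h-\xi^*\|\le4\kappa^2\le\sigma$, so the third entry is still the smallest. Thus $G_i$ is affine on this ball, and its gradient with respect to $y$ is

$$\frac1{2m}\bigl(\mathbf 1_I-2\cdot\mathbf 1_{V_t}\bigr)+\frac12\mathbf 1_{\{i\}} .$$

These vectors, for $i\notin R_t$, are linearly independent. In a vanishing linear combination, any coordinate in $V_t$ shows that the coefficients sum to zero, and then each coefficient is zero. For small $u$, the functions $g_i$ $(i\notin R_t)$ therefore have a common zero $x^t$ with $\|x^t-x^*\|\le c_\tau/2$.

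To compare objective values, write $a_\tau=(0,\alpha)$ with $0\le\alpha\le1$. Then

$$f(a_\tau+w)-f(a_\tau)=-\sum_{j\in I}y_j+(1+\alpha)h+\tfrac12\|w\|_2^2 .$$

For $w=x^t-a_\tau$, we have $\sum_jy_j\ge(|V_t|-1)b$, and the last two terms add up to at most $3b$. Since $|V_t|\ge r/2\ge5$, the difference is at most $-b$. On $\Omega'_\tau$ we have $\|w\|\le4\kappa b$, so the difference is at least $-4(m+2)\kappa b>-b$. This proves (c).

*The active set.* We have $H_i^T(\hat x)\ge c_T$, because $\gamma_i^T(0)\ge0$. On the ball of radius $c_T/10$ about $\hat x$, it follows that $H_i^T\ge0.6\,c_T$ and $|\ell_i(x-\hat x)|\le0.1\,c_T$. Lemma 3.7(b) applies on this ball. On the ball of half this radius we therefore have

$$g_i(x)=\ell_i(x-\hat x)+u_i\quad(i\in B),\qquad g_i(x)>0\quad(i\notin B).$$

The gradients $\nabla\ell_i$ are linearly independent. In a vanishing linear combination, the last coordinate shows that the coefficients sum to zero, and then each coefficient is zero. Furthermore,

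$$\nabla f(\hat x)=(-\mathbf 1_I,\,1+\hat h)=\frac{1+\hat h}{\mu|B|}\sum_{i\in B}\nabla\ell_i .$$

For $u=0$, the point $\hat x$ thus minimizes $f$ subject to $\ell_i(x-\hat x)+u_i=0$ $(i\in B)$, with positive multipliers. The minimizer and the multipliers of this quadratic problem depend continuously on $u$. For small $u$, they form a KKT point of $(\mathcal P)$ with active set $B$ and with positive multipliers on $B$. By convexity, this minimizer is $\bar x$. Since $\hat x\in\Omega_0$, we also have $\|\bar x\|\le1$.

*The remaining conditions.* Outside $\Omega_0$ we have $G_i=\min\{1-h+y_i,H_i^0\}$, and $H_i^0(0,h)\ge c_0$ for $h>0$. Hence $g_i(e/2)\ge c_0-5\nu>0$. On the ball of radius $c_0/10$ about $e$, we have $G_i=1-h+y_i$. Thus $g$ vanishes at the point $(-u,1)$. □

## 4. Answering the Calls

*Proof of Theorem 2.3.* Fix $u$ as in Theorem 3.9, so that every record defines a program in $\mathcal C_m$. By adding calls if necessary, we may assume that the method makes exactly $q$ calls. We construct the rounds one at a time and maintain the following property:

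> On all programs whose records begin with the first $t$ constructed rounds, the method makes the same first $t$ calls and receives the same answers.

Such records exist by Lemma 3.3, and the property is trivial for $t=0$. Suppose that it holds for $t-1$. Since the method is deterministic, call $t$ is the same on all these programs. We distinguish three cases.

*Case 1: the call is of type (C1), at a point $x$.* The two values of $\theta_t$ give two candidates for $\Omega'_{2t}$. Their centers are $10c_{2t}/\kappa$ apart and their radii are $4c_{2t}/\kappa$, so they are disjoint. Choose $\theta_t$ such that $x\notin\Omega'_{2t}$.

*Case 2: the call is of type (C2), with $|I\setminus J|<r$.* Choose $Z_t:=I\setminus J$.

*Case 3: the call is of type (C3), or of type (C2) with $|I\setminus J|\ge r$.* The subproblem omits at least $r$ constraints. Let $R_t$ consist of $r$ of them.

In each case, those of $R_t,Z_t,\theta_t$ that have not been specified are chosen arbitrarily, subject to Definition 3.2. Then $P_t$ is chosen by Lemma 3.3.

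Consider any two records that begin with these $t$ rounds. They have the same ball $\Omega'_{2t}$, and by Theorem 3.9(a) their constraint functions agree on its open complement. In Case 1, the two answers are therefore equal.

In Cases 2 and 3, the subproblem has a global solution for each of the two programs, since its feasible set is closed and nonempty and $f$ is coercive. No global solution lies in $\Omega'_{2t}$. In Case 2, this is because the ball contains no feasible point, by Theorem 3.9(b). In Case 3, the point $x^t$ of Theorem 3.9(c) is feasible and is better than every point of the ball.

For each program, the answer is thus the set of minimizers of $f$ over the feasible points outside $\Omega'_{2t}$. These feasible points are the same for both programs, so the answers are equal. This completes the induction.

After $q$ rounds, let $\mathcal B$ be the family of all sets $B$ satisfying (R2). By Lemma 3.3, it has the asserted size, and each of its members occurs in a record with the constructed rounds. By Theorem 3.9, the program of this record belongs to $\mathcal C_m$ and has active set $B$. The method receives the same answers on all these programs. □

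## 5. Final Remarks

Near a solution, identification reduces an inequality constrained problem to a single equality constrained one. We have shown that, for convex programs with black-box nonlinear constraints, this reduction has no deterministic global counterpart whose cost is polynomial in $m$ and $n$ alone. This remains so under strict complementarity, LICQ and the second order sufficient condition. A polynomial guarantee in this setting must depend on numerical properties of the instance, use randomization, or use a different kind of subproblem.

The proof leaves the following questions open.

- (a) What is the true order of $N(m)$? Our bound is limited by the geometric growth of the radii $d_l$ in Lemma 3.1.
- (b) Does a superpolynomial bound hold for randomized methods? Our programs are built in response to the calls, so the argument does not cover them.
- (c) Does such a bound hold for linear constraints and a black-box convex objective? Lemma 3.5 relies on curved constraint boundaries.
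- (d) Does it help to allow exact minimization of penalty or Lagrangian functions, or subproblems with shifted right-hand sides? These operations are not among the calls of Definition 2.2.
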